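\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\allseries}{\R\langle\langle X\rangle\rangle}
\newcommand{\LC}{\R_{LC}\langle\langle X\rangle\rangle}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\shuffle}{\mathbin{\sqcup\mkern-4mu\sqcup}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\allowdisplaybreaks

\begin{document}

\title{Gevrey Orders of Chen-Fliess Series Whose Truncations Converge
for All Inputs of a Given Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
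Convergence and continuity theorems for Chen-Fliess series normally assume
that the coefficients have Gevrey order one. This paper asks how much faster
they can grow when the inputs are smooth. Consider the series in $m\geq1$
inputs whose truncations by word length converge uniformly, on a time interval
depending on the input, for every input of H\"older class $C^\alpha$. They
form a Silva space, and the output depends jointly continuously on the series
and the input. For $0\leq\alpha\leq1$ the largest Gevrey order occurring in
this space is exactly $1+\alpha m/(m+1)$. The classical growth condition is
therefore necessary for continuous inputs, but not for any $\alpha>0$. The
linear law does not persist: as $\alpha\to\infty$ the supremum of the Gevrey
orders is asymptotic to $\alpha\log(m+1)/\log\log\alpha$.
\end{abstract}

\tableofcontents

\section{Introduction}

When a Chen-Fliess series is used in system identification or machine
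learning, it is truncated at some word length and fitted to measured data. The
inputs producing the data have usually passed through an actuator, a filter or
an interpolation scheme, so they are much more regular than a general element
of an $L_{\mathfrak p}$-space. This regularity could enlarge the set of models
whose truncations converge. For the same reason it could hide large changes in
the coefficients from every available experiment. Both effects are measured by
one number, the fastest coefficient growth that is compatible with convergence
on the given class of inputs.

The standard sufficient condition for convergence is
$|(c,\eta)|\leq KM^{|\eta|}|\eta|!$. It goes back to Fliess \cite{Fliess} and
was carried over to $L_{\mathfrak p}$ inputs in \cite{GW}. Smaller Gevrey
orders and global convergence are studied in \cite{WA}. Dahmen, Gray and
Schmeding \cite{DGS} asked on which topological spaces of generating series
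the output is well defined and depends continuously on the series. They made
the series satisfying the standard condition into a Silva space, showed that
each of them maps every input germ to an output germ, and proved joint
continuity. System interconnections on this space are treated in \cite{GPS}.
More recent convergence results concern expansions and realizations with
analytic vector fields \cite{BLM,BLM2,LM}, where the standard condition holds
automatically. In the inverse direction, the outputs determine the generating
series \cite{Fliess}, and a single smooth input can suffice \cite{SW}, but
these uniqueness theorems are qualitative. In finitely many commuting
variables, a formal power series that converges on every line is convergent
\cite{Lelong}. The corresponding question for Chen-Fliess series and a
prescribed class of inputs does not seem to have been asked.

The objective here is to answer it for the H\"older classes. Suppose there are
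$m\geq1$ inputs. Let $\gamma^\ast(\alpha)$ be the supremum of the Gevrey
orders of those series whose truncations by word length converge uniformly
near the initial time for each input in $C^\alpha$. It is shown that
\[
\gamma^\ast(\alpha)=1+\frac{m}{m+1}\,\alpha\quad(0\leq\alpha\leq1),
\qquad
\gamma^\ast(\alpha)\sim\frac{\alpha\log(m+1)}{\log\log\alpha}
\quad(\alpha\to\infty).
\]
The first formula shows that the space in \cite{DGS} is the largest possible
one for $L_{\mathfrak p}$ inputs, and that any positive H\"older exponent
enlarges it. The second formula is the main result. Its lower bound adapts the
determinant method of Bombieri and Pila \cite{BP} from the counting of lattice
points on curves. Its upper bound recovers all coefficients of length $k$ from
Volterra kernels of order about $k/L$, taken along one polynomial path that
nearly fills a ball in the free nilpotent group of step $L-1$. Working along a
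rich reference trajectory is an idea of Coron \cite{Coron} and Sontag
\cite{Sontag}. Factoring the short brackets out of the Chen series is in the
spirit of \cite{Sussmann,BLM}. For a fixed $\alpha>1$ only upper and lower
bounds are obtained.

Section~\ref{sec:CF} fixes the notation. Section~\ref{sec:spaces} describes
the space of series that converge for all inputs in $C^\alpha$. The growth
theorems are proved in Section~\ref{sec:main}, and the conclusions are given
in the last section.

\section{Chen-Fliess Series}\label{sec:CF}

Let $X=\{x_0,\ldots,x_m\}$ with $m\geq1$, and put $d=m+1$. The set of words is
$X^\ast$, and $\allseries$ is the set of formal series
$c=\sum_\eta(c,\eta)\eta$ with real coefficients. Outputs are taken to be
scalar, since vector outputs can be handled one component at a time. The part
of a series $a$ supported on words of length $j$ is written $\pi_ja$, and
$c_k:=\pi_kc$ for a generating series $c$. For a real or complex series $a$
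and a polynomial $P$ set
\[
\norm{a}=\sum_\eta|(a,\eta)|,\qquad (P,a)=\sum_\eta(P,\eta)(a,\eta).
\]
This norm is submultiplicative under concatenation. Conjugation is written
$a^g=g^{-1}ag$, so that $(a^g)^h=a^{gh}$.

A \emph{path} is specified by its velocity, an integrable function
$v=\sum_{i=0}^mv_ix_i$ on $[0,1]$. It is real unless stated otherwise, and its
\emph{length} is $\int\norm{v}$. Its \emph{Chen series} solves
\[
\dot S_v=vS_v,\qquad S_v(0)=1,
\]
and $S_v(t,t'):=S_v(t)S_v(t')^{-1}$. Chen series are exponentials of Lie
series, are invariant under changes of time, and form a group under
concatenation and reversal of paths. The map $P\mapsto(P,S_v(t))$ is
multiplicative for the shuffle product $\shuffle$ \cite{Chen,Reutenauer}. If
$v$ and $w$ have length at most $\mu$, then for $j\geq1$
\begin{equation}\label{eq:chen}
\norm{\pi_jS_v(t)}\leq\frac{\mu^j}{j!},\qquad
\norm{\pi_j(S_v(t)-S_w(t))}\leq\frac{\mu^{j-1}}{(j-1)!}\int\norm{v-w},
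\end{equation}
and the same bounds hold for the inverses.

An input $u:[0,1]\to\R^m$ defines the path $v=x_0+\sum_{i\geq1}u_ix_i$. The
coefficients of $S_v(t)$ are then the usual iterated integrals $E_\eta[u](t)$.
The \emph{Chen-Fliess series} of $c$ is
\begin{equation}\label{eq:CF}
F_c[u](t)=\sum_{k=0}^\infty F_{c_k}[u](t),\qquad
F_{c_k}[u](t)=(c_k,S_v(t)).
\end{equation}
It is always summed by word length in this way, so its partial sums are the
truncations used in applications. A series $c$ has \emph{Gevrey order}
$\gamma\geq0$ if there are $K,M>0$ with
\[
|(c,\eta)|\leq KM^{|\eta|}(|\eta|!)^\gamma,\qquad\eta\in X^\ast.
\]
The infimum of these $\gamma$ is denoted by $\gamma_c\in[0,\infty]$. The
series of Gevrey order one are called \emph{locally convergent} and form the
space $\LC$. If absolute convergence over individual words were required in
\eqref{eq:CF}, then the single input $u=(1,\ldots,1)$ would force $c\in\LC$.
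The question is thus about cancellation among words of equal length.

Two classical facts are used repeatedly. The first is Bernstein's bound for
the growth of a polynomial away from an interval \cite{DL}, applied to one
variable at a time. If $f$ is a polynomial of degree at most $N$ in $n$
variables and $R\geq1$, then
\begin{equation}\label{eq:B}
\sup_{\zeta\in\C^n,\ |\zeta_j|\leq R}|f(\zeta)|
\leq(7R)^{nN}\sup_{[0,1]^n}|f|.
\end{equation}
It is needed only for $n\leq4$. The second is the Dynkin-Specht-Wever identity
\cite{Reutenauer}. If $[\eta]$ denotes the left-normed Lie bracketing of the
word $\eta$, then every Lie polynomial $y$ satisfies
\begin{equation}\label{eq:DSW}
y=\sum_{\eta\neq\emptyset}\frac{(y,\eta)}{|\eta|}\,[\eta].
\end{equation}

The letter $C$ denotes constants that may change from line to line. They never
depend on the degree $k$ or on the polynomial $P$ being estimated. Constants
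implied by $O(\cdot)$ depend only on $m$.

\section{Subspaces of $\allseries$ Defined by Input Regularity}
\label{sec:spaces}

The following example shows that local convergence is not needed when the
inputs are Lipschitz.

\begin{example}\label{ex:first}
Let $m=1$ and $c=\sum_{B\geq0}(3B)!\,(x_1x_0-x_0x_1)^B$, so that
$\gamma_c=3/2$. If $u$ has Lipschitz constant $a$, then
\[
F_{c_{2B}}[u](t)=(3B)!\int_{0<t_1<\cdots<t_{2B}<t}\
\prod_{b=1}^B\bigl(u(t_{2b})-u(t_{2b-1})\bigr)\,dt_1\cdots dt_{2B}
\]
has modulus at most $(at^3)^B$. Hence \eqref{eq:CF} converges whenever
$at^3<1$. For $u(t)=at$ the output is $1/(1-at^3)$.
\end{example}

Let $C^0$ be the space of continuous functions on $[0,1]$ with the supremum
norm. For $\alpha=r+\beta$, with $r\geq0$ an integer and $0<\beta\leq1$, let
$C^\alpha$ consist of the functions whose $r$th derivative is
$\beta$-H\"older. In particular, $C^1$ stands for the Lipschitz functions. The
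norm is the largest of the H\"older constant and the supremum norms of the
derivatives of orders $0,\ldots,r$, maximized over components.

Define $\Sp_\alpha$ to be the set of $c\in\allseries$ such that for every
input $u\in C^\alpha$ there is a $T>0$ for which \eqref{eq:CF} converges
uniformly on $[0,T]$. No uniformity in $u$ is assumed. The quantity of
interest is
\[
\gamma^\ast(\alpha)=\sup\{\gamma_c:c\in\Sp_\alpha\}.
\]
For a homogeneous polynomial $P$ and a series $c$ put
\[
\norm{P}_\alpha=\sup\{|(P,S_v(t))|:\norm{v}_{C^\alpha}\leq1,\ 0\leq t\leq1\},
\qquad
\norm{c}_{\alpha,M}=\sup_{k\geq0}\frac{\norm{c_k}_\alpha}{M^k}.
\]
Here all $m+1$ components of $v$ are free. That $\norm{\cdot}_\alpha$ is a
norm follows from \eqref{eq:first} below, whose proof does not use the next
theorem.

\begin{thm}[convergence and joint continuity]\label{thm:space}
Let $\alpha\geq0$.
\begin{enumerate}
\item[(a)] $\Sp_\alpha$ is the union of the Banach spaces
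$\Sp_{\alpha,M}=\{c:\norm{c}_{\alpha,M}<\infty\}$, $M>0$. It is a Silva space
in the direct limit topology.
\item[(b)] Let $R\geq1$, $0<T\leq1$ and $MRT<1$. Give the ball
$\{\norm{u}_{C^\alpha}\leq R\}$ the $L_1$ topology. Then
$(c,u)\mapsto F_c[u]$ is continuous from the product of $\Sp_{\alpha,M}$ and
this ball into $C[0,T]$.
\item[(c)] If \eqref{eq:CF} converges uniformly near $t=0$ for each
$u\in C^\infty$, then $c\in\Sp_{\alpha'}$ for some finite $\alpha'$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\norm{u}_{C^\alpha}\leq R$ with $R\geq1$. Rescaling $[0,t]$ to $[0,1]$
turns the path of $u$ into one of $C^\alpha$ norm at most $Rt$. Therefore
\[
|F_{c_k}[u](t)|\leq(MRt)^k\norm{c}_{\alpha,M}.
\]
This gives $\Sp_{\alpha,M}\subseteq\Sp_\alpha$. It also gives (b), since the
partial sums are jointly continuous and converge uniformly on bounded sets.
For $M<M'$ the inclusion $\Sp_{\alpha,M}\to\Sp_{\alpha,M'}$ is a norm limit of
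truncations, which have finite rank, so it is compact.

Now let $c\in\Sp_\alpha$. The closed sets
\[
A_j=\{u:|F_{c_k}[u](t)|\leq j\text{ for all }k\text{ and all }t\leq1/j\}
\]
cover $C^\alpha$. By Baire's theorem some $A_j$ contains a ball. Put $T=1/j$.
Applying \eqref{eq:B} on lines through the center of this ball shows that for
each $R$ there is a $C$ with
\[
|F_{c_k}[u](t)|\leq jC^k,\qquad\norm{u}_{C^\alpha}\leq R,\quad t\leq T.
\]
Take $\norm{v}_{C^\alpha}\leq1$ and $\zeta\in[0,1]$. Set
$w=\frac T3(2x_0+\zeta v)$ and $\phi(t)=\int_0^tw_0$, so that
$T/3\leq\dot\phi\leq T$. Define $u_i=(w_i/w_0)\circ\phi^{-1}$ on
$[0,\phi(1)]$, and continue it to $[0,1]$ by its Taylor polynomial at
$\phi(1)$. The norm $\norm{u}_{C^\alpha}$ is bounded in terms of $\alpha$ and
$T$. Hence $(c_k,S_w(t))=F_{c_k}[u](\phi(t))$ is bounded by $jC^k$. This is a
polynomial in $\zeta$ of degree at most $k$, and its coefficient of $\zeta^k$
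is $(T/3)^k(c_k,S_v(t))$. By \eqref{eq:B} and Cauchy's estimate,
$\norm{c_k}_\alpha\leq jC^k$. This proves (a).

For (c), apply Baire's theorem in the Fr\'echet space $C^\infty$. Some $A_j$
then contains all smooth functions in a ball of some $C^{\alpha'}$ with smooth
center. By mollification the bound defining $A_j$ holds on a full ball of
$C^{\alpha'}$, and the preceding argument applies.
\end{proof}

\section{Main Growth Theorems}\label{sec:main}

By Theorem~\ref{thm:space}, finding $\gamma^\ast(\alpha)$ amounts to comparing
$\norm{P}$ with $\norm{P}_\alpha$ in degree $k$, up to factors $C^k$. The
range $\alpha\leq1$ is treated first.

\subsection{H\"older and Lipschitz inputs}

\begin{thm}[exact order for $\alpha\leq1$]\label{thm:low}
For every $\alpha\geq0$ there is a $C$ such that all homogeneous $P$ of degree
$k\geq1$ satisfy
\begin{equation}\label{eq:first}
\norm{P}\leq C^k(k!)^{1+\alpha m/d}\norm{P}_\alpha .
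\end{equation}
Thus every $c\in\Sp_\alpha$ has Gevrey order $1+\alpha m/d$. If
$0\leq\alpha\leq1$, then some $c\in\Sp_\alpha$ has no smaller order, and
\[
\gamma^\ast(\alpha)=1+\frac{m}{m+1}\,\alpha .
\]
In particular, $\Sp_0=\LC$ as Silva spaces, while
$\Sp_\alpha\supsetneq\LC$ for every $\alpha>0$.
\end{thm}

The proof needs a bound for the Volterra kernels along a polynomial path. The
times in the second inequality below need not be ordered. This will be
essential for large $\alpha$.

\begin{lem}\label{lem:kernel}
Let $v$ be a polynomial path of degree less than $s$, where $s\geq1$. Write
$S=S_v$ and $Y_i(t)=x_i^{S(t)}$. For $P$ homogeneous of degree $k\geq1$, and
for $0\leq n\leq k$ and any indices $i_1,\ldots,i_n$, define the polynomial
\[
V(t_1,\ldots,t_{n+1})
=\bigl(P,\ S(t_{n+1})Y_{i_n}(t_n)\cdots Y_{i_1}(t_1)\bigr).
\]
Put $\theta_j=t_j-t_{j-1}$ with $t_0=0$, and let $|V|_\ast$ be the supremum of
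$|V|$ over complex $\theta$ with $\sum|\theta_j|\leq1$. There is a $C$,
depending only on $m$, $v$, $s$ and $\alpha$, such that
\[
|V|_\ast\leq C^kk^{(\alpha+1)n}\norm{P}_\alpha,\qquad
\sup_{[0,1]^{n+1}}|V|\leq C^kk^{(\alpha+1)n+sk}\norm{P}_\alpha .
\]
\end{lem}

\begin{proof}
The total degree of $V$ is at most $N:=sk$. Let $h=1/(20N)$, and fix a smooth
$\varphi\geq0$ with support in $(0,1)$ and integral one. Let $A_j$ be the
averaging operator
\[
A_jQ=\int\varphi(\tau)\,Q(\ldots,t_j+h\tau,\ldots)\,d\tau,
\]
and put $\tilde V=A_1\cdots A_nV$.

Suppose first that all $\theta_j\geq h$ and $\sum\theta_j\leq1$. The bumps in
\[
v_\lambda(\tau)=v(\tau)
+h^\alpha\sum_{j=1}^n\lambda_j\,\varphi\Bigl(\frac{\tau-t_j}{h}\Bigr)x_{i_j}
\]
have disjoint supports, so $\norm{v_\lambda}_{C^\alpha}\leq C$ for
$\lambda\in[-1,1]^n$. Hence $f(\lambda)=(P,S_{v_\lambda}(t_{n+1}))$ is bounded
there by $C^k\norm{P}_\alpha$. A bound of the same form holds on the complex
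unit polydisc. To see this, apply \eqref{eq:B} to
$(\zeta_1,\zeta_2)\mapsto
f((\zeta_1\operatorname{Re}\lambda+\zeta_2\operatorname{Im}\lambda)/2)$.
By variation of constants, the coefficient of $\lambda_1\cdots\lambda_n$ in
$f$ is $h^{(\alpha+1)n}\tilde V$. Cauchy's estimate now gives
\begin{equation}\label{eq:Vtilde}
|\tilde V|\leq C^kk^{(\alpha+1)n}\norm{P}_\alpha
\end{equation}
for these $\theta$.

Let $\mathbf h=(h,\ldots,h)$. Its entries sum to at most $1/10$. Any complex
$\theta$ with $\sum|\theta_j|\leq1$ can be written as
$\mathbf h+\sum_{\nu=0}^3\mathrm i^\nu b_\nu$, where each $b_\nu$ has
nonnegative entries summing to at most $2$. The bound \eqref{eq:Vtilde} holds
at $\mathbf h+\sum_\nu\zeta_\nu b_\nu/10$ for $\zeta\in[0,1]^4$. By
\eqref{eq:B} it therefore holds for $|\tilde V|_\ast$, with a larger $C$.

It remains to remove the averaging. By the maximum principle, a polynomial $Q$
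of degree at most $N$ satisfies
\begin{equation}\label{eq:growth}
|Q|\leq R^N|Q|_\ast\qquad\text{when }\textstyle\sum|\theta_j|\leq R,\ R\geq1.
\end{equation}
A shift of $t_j$ by $\sigma$ changes $\theta$ by $2|\sigma|$ in the $\ell_1$
norm. Starting in the unit ball, $Q$ thus stays bounded by $e|Q|_\ast$ for
$|\sigma|\leq1/(2N)$. The Schwarz lemma gives
\[
|A_jQ-Q|_\ast\leq(e+1)\,2Nh\,|Q|_\ast\leq\tfrac12|Q|_\ast .
\]
So $|V|_\ast\leq2^n|\tilde V|_\ast$, which is the first claim. The second
follows from \eqref{eq:growth} with $R=2k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $\eta$ have length $k$, and let $x_i$ be its most frequent letter. Then
\[
\eta=x_i^{a_{n+1}}x_{i_n}x_i^{a_n}\cdots x_{i_1}x_i^{a_1},
\qquad n\leq km/d,\qquad\textstyle\sum a_j=k-n .
\]
Apply Lemma~\ref{lem:kernel} to the constant path $v=x_i$. In this case
\[
V=(P,\ e^{\theta_{n+1}x_i}x_{i_n}\cdots x_{i_1}e^{\theta_1x_i}),
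\]
and the coefficient of $\prod\theta_j^{a_j}$ is $(P,\eta)/\prod a_j!$.
Cauchy's estimate with radii $a_j/k$ yields
\[
|(P,\eta)|\leq k^{k-n}|V|_\ast\leq C^kk^{k+\alpha n}\norm{P}_\alpha .
\]
Summing over $\eta$ and using $k^k\leq e^kk!$ proves \eqref{eq:first}.

Now let $\alpha\leq1$, and let
$\Delta=\sum_\sigma\sgn(\sigma)\,x_{\sigma(0)}\cdots x_{\sigma(m)}$, the sum
being over all permutations. Up to sign, $(\Delta^B,S_v(t))$ is the integral
over an ordered simplex of dimension $dB$ of a product of $B$ determinants.
The columns of the $b$th determinant are the values of $v$ at $d$ consecutive
integration variables. Let these variables span an interval of length $h_b$.
Subtracting the first column from the others bounds the determinant by
$Ch_b^{\alpha m}$ when $\norm{v}_{C^\alpha}\leq1$. Since $\sum h_b\leq1$, the
product of the $h_b$ is at most $B^{-B}$. Consequently
\[
\norm{\Delta^B}_\alpha\leq\frac{C^BB^{-\alpha mB}}{(dB)!}.
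\]
Thus $c=\sum_{B\geq1}((dB)!)^{1+\alpha m/d}\Delta^B$ belongs to $\Sp_\alpha$.
The nonzero coefficients of $\Delta^B$ are $\pm1$, so
$\gamma_c=1+\alpha m/d$.

Finally, $\norm{P}_0\leq\norm{P}/k!$. Together with \eqref{eq:first}, this
identifies $\Sp_0$ with the Silva space $\LC$ of \cite{DGS}. The last
assertion follows because $\Sp_\alpha$ increases with $\alpha$.
\end{proof}

\subsection{Inputs of high smoothness}

The bound \eqref{eq:first} is valid for every $\alpha$, but for large $\alpha$
it does not have the right order of magnitude.

\begin{thm}[asymptotic order]\label{thm:high}
For fixed $m\geq1$, as $\alpha\to\infty$,
\[
\gamma^\ast(\alpha)
=\frac{\alpha}{\log_{m+1}\log\alpha+O(\log\log\log\alpha)} .
\]
\end{thm}

The theorem is a consequence of the following two bounds, each of which
contains a free integer parameter $L$.

\begin{prop}\label{prop:lower}
Let $\alpha>0$ and $L\geq1$, and let $D$ be the number of Lyndon words of
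length at most $L$. Then $\gamma^\ast(\alpha)\geq(\alpha+1)^{1-1/D}/L$.
\end{prop}

\begin{prop}\label{prop:upper}
There is an $L_0$, depending only on $m$, with the following property. For
$L\geq L_0$ and $\alpha\geq0$ there is a $C$ such that all homogeneous $P$ of
degree $k\geq1$ satisfy
\[
\norm{P}\leq C^kk^{\gamma k}\norm{P}_\alpha,\qquad
\gamma=(\alpha+1)\Bigl(\frac1L+\frac2{L^2}\Bigr)+\exp(L^7d^L)+2 .
\]
In particular, $\gamma^\ast(\alpha)\leq\gamma$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Every word of length $L$ is a rotation of a power of a Lyndon word, so
$D\geq d^L/L$. Let $L_1$ be the least positive integer with
$d^{L_1}\geq L_1^2\log(\alpha+1)$. Proposition~\ref{prop:lower} gives
\[
\gamma^\ast(\alpha)\geq\frac{\alpha e^{-1/L_1}}{L_1}\geq\frac{\alpha}{L_1+2}.
\]
Let $L_2$ be the largest integer with $L_2^7d^{L_2}\leq\frac12\log\alpha$. For
large $\alpha$, Proposition~\ref{prop:upper} gives
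\[
\gamma^\ast(\alpha)
\leq(\alpha+1)\Bigl(\frac1{L_2}+\frac2{L_2^2}\Bigr)+\sqrt\alpha+2
\leq\frac{\alpha}{L_2-3}.
\]
Both $L_1$ and $L_2$ equal $\log_d\log\alpha+O(\log\log\log\alpha)$.
\end{proof}

\subsection{The lower bound}

The polynomial $\Delta$ used above is now replaced by an interpolation
determinant of the type in \cite{BP}, formed from the iterated integrals of
length at most $L$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\xi_1=x_0,\xi_2,\ldots,\xi_D$ be the Lyndon words of length at most $L$.
By Radford's theorem they are algebraically independent under the shuffle
product \cite{Radford}. Fix $N$, and let $f_1,\ldots,f_n$ be the shuffle
monomials of degree at most $N$ in these words, where $n=\binom{N+D}{D}$. The
$f_i$ are linearly independent homogeneous polynomials with integer
coefficients. Such a monomial has $ND/(D+1)$ factors on average. Writing
$\deg$ for word length, it follows that
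\begin{equation}\label{eq:k0}
k_0:=\sum_{i=1}^n(1+\deg f_i)\leq n+\frac{D}{D+1}\,nNL .
\end{equation}
Define
$W_v(t_1,\ldots,t_n)=\det\bigl[v_0(t_j)(f_i,S_v(t_j))\bigr]_{i,j}$. The
identity
\[
\int_0^tv_0\,(f,S_v)(Q,S_v)\,d\tau=(x_0(f\shuffle Q),S_v(t))
\]
shows that for each $B\geq1$ there is a homogeneous polynomial $P_B$ of degree
$Bk_0$, with integer coefficients, such that for all paths $v$
\begin{equation}\label{eq:PB}
(P_B,S_v(t))=\int_{0<t_1<\cdots<t_{nB}<t}\
\prod_{b=1}^BW_v(t_{(b-1)n+1},\ldots,t_{bn})\,dt_1\cdots dt_{nB}.
\end{equation}

\emph{Step 1: $P_B\neq0$.} By \eqref{eq:first} and scaling of paths, no
nonzero polynomial vanishes on all Chen series. Hence there are $n$ Chen
series on which the matrix of values of the $f_i$ is nonsingular. Since Chen
series form a group, one path passes through all of them. Approximate this
path in $L_1$ by a polynomial path $v$ with $v_0\not\equiv0$. The $n$
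polynomials $v_0(t)(f_i,S_v(t))$ are then linearly independent. Their span has
a basis with distinct orders of vanishing $a_1,\ldots,a_n$ at $t=0$. So the
lowest order part of $W_v$ is a nonzero multiple of $\det[t_j^{a_i}]$. This
generalized Vandermonde determinant does not vanish for $0<t_1<\cdots<t_n$.
The lowest order term of \eqref{eq:PB} in $t$ is therefore nonzero.

\emph{Step 2: the size of the determinant.} Let $v$ be the path of an input
$u\in C^\alpha$, and consider an interval
$[t_\ast,t_\ast+h]\subseteq[0,1]$. There $E_{\xi_1}[u](t)=t$. For $j\geq2$ the
function $E_{\xi_j}[u]$ has its derivative in $C^\alpha$. It is thus the sum
of a Taylor polynomial in $t-t_\ast$ and a remainder $R_j$ with
$|R_j|\leq Ch^{\alpha+1}$. Each $(f_i,S_v(t))$ is consequently a linear
combination of a fixed finite set of the functions
\[
(t-t_\ast)^{a_1}R_2(t)^{a_2}\cdots R_D(t)^{a_D},
\]
with coefficients bounded independently of $t_\ast$ and $h$. Give the
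multi-index $a$ the weight $a_1+(\alpha+1)(a_2+\cdots+a_D)$. Let $E$ be the
least total weight of $n$ distinct multi-indices. By the Cauchy-Binet formula,
\[
|W_v(t_1,\ldots,t_n)|\leq Ch^E,\qquad t_j\in[t_\ast,t_\ast+h],
\]
where $C$ does not depend on the interval. The spans of the $B$ blocks in
\eqref{eq:PB} add up to at most $t$. Hence
$|F_{P_B}[u](t)|\leq C^B(t/B)^{EB}$.

\emph{Step 3: the series.} By Step 2, $c=\sum_{B\geq1}B^{EB}P_B$ belongs to
$\Sp_\alpha$. By Step 1 and integrality, it has a coefficient of modulus at
least $B^{EB}$ in degree $Bk_0$. Thus $\gamma_c\geq E/k_0$. As $w\to\infty$,
the number of multi-indices of weight at most $w$ is asymptotic to
$w^D/(D!(\alpha+1)^{D-1})$. The $j$th smallest weight is therefore asymptotic
to $(D!\,j)^{1/D}(\alpha+1)^{1-1/D}$. Since $n\sim N^D/D!$,
\[
E\sim\frac{D}{D+1}\,nN(\alpha+1)^{1-1/D}\qquad(N\to\infty).
\]
Comparison with \eqref{eq:k0} completes the proof.
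\end{proof}

\subsection{The upper bound}

In Lemma~\ref{lem:kernel} each factor $Y_i$ costs $k^{\alpha+1}$, while the
degree of the reference path enters only through a factor whose exponent is
independent of $\alpha$. The plan is to choose a path so rich that one factor
$Y_i$ can represent a Lie polynomial of order $L$, conjugated by an almost
arbitrary group element. About $k/L$ factors will then suffice.

From here on $L$ is large in terms of $m$, and $C$ may depend on $m$, $L$ and
$\alpha$. Put
\[
\pi=\pi_0+\cdots+\pi_{L-1},\qquad\Log g=\pi\log g .
\]
Note that $\Log g$ depends only on $\pi g$. Let $\Lie$ be the space of real
Lie polynomials of degree less than $L$, so $\dim\Lie\leq d^L$, and let
$\Lie_\C$ be its complexification. Let $\Z$ be the space of complex Lie
polynomials supported on lengths $L,\ldots,2L-1$. Define
\begin{gather*}
\Omega=\{p\in\Lie:\norm p\leq1\},\qquad
\Omega'=\{p\in\Lie_\C:\norm p\leq e^{4L}\},\\
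\varepsilon=e^{-L^5},\qquad\rho=e^{-L^6},\qquad\rho_1=3d^{2L}\rho .
\end{gather*}
If $g,g'$ have constant term one and $\norm{\pi g},\norm{\pi g'}\leq e^4$,
then the logarithmic series gives
\begin{equation}\label{eq:Log}
\norm{\Log g}\leq e^{4L},\qquad
\norm{\Log g-\Log g'}\leq e^{4L}\norm{\pi(g-g')}.
\end{equation}
Two lemmas are needed. The first constructs the reference path.

\begin{lem}\label{lem:path}
There is a polynomial path $v$ of degree less than some $s\leq\exp(L^7d^L)$
whose Chen series $S$ has the following properties.
\begin{enumerate}
\item[(a)] $\Log S(t)\in\Omega$ for all $t\in[0,1]$.
\item[(b)] For every $p\in\Omega$ there is a time $t$ with
$\norm{p-\Log S(t)}\leq\varepsilon$ at which the following holds. Each
$z\in\Z$ agrees in all degrees below $2L$ with a finite sum
\[
\tilde z=\sum_\nu a_\nu\,x_{i_\nu}^{S(\tau_\nu,t)},
\]
where $t\leq\tau_\nu\leq1$, $\int_t^{\tau_\nu}\norm v\leq\rho_1$ and
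$\sum_\nu|a_\nu|\leq2(2/\rho)^{2L-2}\norm z$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: short moves.} Let $p,p'\in\Omega$ with
$\norm{p-p'}\leq e^{-2}\rho^L$. It is claimed that there is a piecewise
constant path, with at most $e^{O(L)}$ pieces and length at most
$e^{O(L^2)}\rho$, whose Chen series agrees with $a=e^{p'}e^{-p}$ below degree
$L$. This is the usual commutator proof of Chow's theorem with the constants
recorded.

Initially $\norm{a-1}\leq\rho^L$, so $\norm{\pi_ia}\leq\beta^i$ for $i<L$ with
$\beta=\rho$. Suppose these bounds hold for some $\beta$ and that
$\pi_1a=\cdots=\pi_{j-1}a=0$. Then $\pi_ja$ is a Lie polynomial. By
\eqref{eq:DSW} it is a sum of $d^j$ brackets $[\eta]$ with coefficients of
modulus at most $\beta^j$. Each summand is the first nonconstant term of an
iterated group commutator made of at most $4^j$ factors $e^{\sigma x_i}$,
$|\sigma|\leq\beta$. The product $b$ of these commutators is the Chen series
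of a path of length at most $(4d)^j\beta$. Replace $a$ by $b^{-1}a$. Now
$\pi_ja=0$ as well, and by \eqref{eq:chen} the bounds hold with
$(1+(4d)^j)\beta$ in place of $\beta$. Repeating this for $j=1,\ldots,L-1$
proves the claim.

\emph{Step 2: a piecewise constant path.} Choose a maximal
$\varepsilon/4$-separated subset $\mathcal N$ of $(1-\varepsilon/2)\Omega$. By
volume comparison it has at most $(9/\varepsilon)^{d^L}$ points. Build a path
$v^\ast$ for which $\Log S_{v^\ast}$ visits these points in turn. To do so,
divide each connecting line segment into at most $e^3\rho^{-L}$ short moves
and use Step 1.

At each point of $\mathcal N$ insert a \emph{tour}. This is a depth-first
traversal of the tree of words of length at most $2L-2$, in which an edge
labeled $x_i$ is a displacement by $\rho x_i$ on the way out and by
$-\rho x_i$ on the way back. A tour has Chen series $1$ and length at most
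$2d^{2L}\rho$. It passes through every product of at most $2L-2$ factors
$e^{\rho x_i}$.

By \eqref{eq:Log}, $\Log S_{v^\ast}$ stays within
$e^{O(L^2)}\rho\leq\varepsilon/4$ of $(1-\varepsilon/2)\Omega$. The number of
pieces is $n_\ast\leq\exp(O(L^5d^L))$, and each has length at most one. Give
them equal durations in $[0,1]$. Then $v^\ast$ has length at most $n_\ast$ and
total variation at most $2n_\ast^2$.

\emph{Step 3: a polynomial path.} Put $\delta=\rho^{2L}(n_\ast+2)^{-L}$.
Jackson's theorem in $L_1$ approximates a function of total variation $A$
within $O(A/s)$ by a polynomial of degree less than $s$
\cite[Chapter~7]{DL}. Hence there is a polynomial $v$ with
$\int\norm{v-v^\ast}\leq\delta$ and
\[
s=O(n_\ast^2/\delta)\leq\exp(O(L^6d^L))\leq\exp(L^7d^L).
\]
By \eqref{eq:chen}, $\norm{\pi(S_v-S_{v^\ast})}\leq\rho^{2L}$ at all times. By
\eqref{eq:Log}, $\Log S_v$ and $\Log S_{v^\ast}$ then differ by at most
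$\varepsilon/4$. This gives (a). Given $p\in\Omega$, let $t$ be the starting
time of the tour at a point of $\mathcal N$ nearest to $(1-\varepsilon/2)p$.
Then $\norm{p-\Log S_v(t)}\leq\varepsilon$.

\emph{Step 4: brackets from the tour.} The operator
$\nabla_iy=(y^{\exp(\rho x_i)}-y)/\rho$ differs from $y\mapsto[y,x_i]$ by at
most $3\rho$ in norm. Let $\eta=x_{i_0}\cdots x_{i_j}$ with $j\leq2L-2$. Then
$\nabla_{i_j}\cdots\nabla_{i_1}x_{i_0}$ lies within $e^{O(L)}\rho$ of
$[\eta]$. It is a sum of $2^j$ terms
\[
\pm\rho^{-j}\,x_{i_0}^{S_{v^\ast}(\tau,t)},
\]
where each $\tau$ belongs to the tour. Replacing $v^\ast$ by $v$ changes this
sum by $O(2^j\rho^{-j}\delta)\leq e^{O(L)}\rho$. Moreover, $v$ has length at
most $\rho_1$ during the tour.

Substitute the resulting sums for the brackets in \eqref{eq:DSW}. This defines
a linear map $\Lambda$ from complex Lie polynomials of degree less than $2L$
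to Lie series, with
\[
\norm{\Lambda y-y}\leq e^{O(L)}\rho\norm y\leq\tfrac12\norm y .
\]
Each $\Lambda y$ has the form required in (b), with
$\sum|a_\nu|\leq(2/\rho)^{2L-2}\norm y$. The truncation of $\Lambda$ below
degree $2L$ has an inverse of norm at most $2$. Let $y$ be the image of $z$
under this inverse, and take $\tilde z=\Lambda y$.
\end{proof}

Next fix $k\geq2L$ and compute modulo words of length greater than $k$. For
$U=\Omega$ or $U=\Omega'$ consider the products
\begin{equation}\label{eq:gen}
z_1^{\exp p_1}\cdots z_q^{\exp p_q},\qquad
q\geq0,\quad p_j\in U,\quad z_j\in\Z,\quad\norm{z_j}\leq k^2 .
\end{equation}
Those with $q>k/L$ vanish. The products thus form a bounded set that contains
$1$ and is closed under multiplication. Its closed absolutely convex hull is
the unit ball of a submultiplicative norm $|\cdot|_U$ on the finite
dimensional algebra that it spans. The second lemma says that in this norm a
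Chen series is nearly determined by its part of degree less than $L$.

\begin{lem}\label{lem:factor}
Let $w:[0,1]\to\Lie_\C$ be integrable, put $\mu=\int\norm w$, and let
$\dot g=wg$ with $g(0)=1$.
\begin{enumerate}
\item[(a)] For $y\in\Lie_\C$ there are $z(\tau)\in\Z$ with
$\norm{z(\tau)}\leq2e^{2\mu}\norm y\,\norm{w(\tau)}$ such that
\[
(1-\pi)\bigl(y^{g(1)}\bigr)=\int_0^1z(\tau)^{g(\tau)}\,d\tau .
\]
\item[(b)] If $\Log g(t)\in U$ for all $t$, then $g(1)=e^pb$, where
$p=\Log g(1)$ and
\[
|b^{\pm1}-1|_U\leq\exp(C\mu/k^2)-1 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Set $y(\tau)=\pi\bigl(y^{g(1)g(\tau)^{-1}}\bigr)\in\Lie_\C$. Then
$\norm{y(\tau)}\leq e^{2\mu}\norm y$ and $\dot y(\tau)=\pi[w,y(\tau)]$. The
derivative of $y(\tau)^{g(\tau)}$ is therefore $z(\tau)^{g(\tau)}$, where
$z(\tau)=(1-\pi)[y(\tau),w(\tau)]\in\Z$. Now integrate from $0$ to $1$.

(b) Let $p(t)=\Log g(t)$ and $b=e^{-p}g$. Then $\pi b=1$, and
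\begin{equation}\label{eq:bdot}
\dot b\,b^{-1}=w^{\exp p}-\int_0^1\dot p^{\,\exp(\sigma p)}\,d\sigma .
\end{equation}
The left side is annihilated by $\pi$. The map
$y\mapsto\pi\int_0^1y^{\exp(\sigma p)}d\sigma$ is unipotent on $\Lie_\C$, so
its inverse is bounded uniformly for $p\in U$. It follows that
$\norm{\dot p}\leq C\norm w$. Apply $1-\pi$ to \eqref{eq:bdot}, and use (a)
for the constant functions $\sigma p$, $0\leq\sigma\leq1$. All conjugating
elements that arise are exponentials of elements of $U$. Thus
$|\dot b\,b^{-1}|_U\leq C\norm w/k^2$. Gronwall's inequality, applied to $b$
and to $b^{-1}$, gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By \eqref{eq:first} it suffices to consider large $k$. Let $v$, $S$ and $s$ be
as in Lemma~\ref{lem:path}. Call $g$ \emph{$U$-admissible} if it is the end
value of a solution as in Lemma~\ref{lem:factor}(b) with
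$\mu\leq\int\norm v+e^4+1$. For such $g$ and for $z\in\Z$,
\begin{equation}\label{eq:adm}
g=e^{\Log g}\,b,\qquad|b^{\pm1}-1|_U\leq\frac C{k^2},\qquad
|z^g|_U\leq\frac{2\norm z}{k^2}.
\end{equation}
Define
\[
\langle P\rangle_U=\sup\{|(P,e^pa)|:p\in U,\ |a|_U\leq1\}<\infty .
\]
The supremum is unchanged if $a$ is restricted to the products \eqref{eq:gen}.

\emph{Step 1: two comparisons.} A real path of length at most $1/4$ has an
$\Omega$-admissible Chen series, since the logarithm of this series has norm
at most $-\log(2-e^{1/4})<1$ at all times. By \eqref{eq:adm} and homogeneity,
$\norm P_0\leq2(4d)^k\langle P\rangle_\Omega$. So \eqref{eq:first} with
$\alpha=0$ gives
\begin{equation}\label{eq:coef}
\norm P\leq C^kk^k\langle P\rangle_\Omega .
\end{equation}
For fixed $z_j$, the expression
\begin{equation}\label{eq:target}
I=\bigl(P,\ e^{p_0}z_1^{\exp p_1}\cdots z_q^{\exp p_q}\bigr)
\end{equation}
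is a polynomial of total degree at most $k$ in $(p_0,\ldots,p_q)$. Given
$p_j\in\Omega'$, substitute
$\frac12e^{-4L}(\zeta_1\operatorname{Re}p_j+\zeta_2\operatorname{Im}p_j)$ for
every $p_j$, and apply \eqref{eq:B} in $(\zeta_1,\zeta_2)$. This shows that
\begin{equation}\label{eq:doubling}
\langle P\rangle_{\Omega'}\leq e^{O(L)k}\langle P\rangle_\Omega .
\end{equation}
It remains to bound $\langle P\rangle_\Omega$. Fix an expression
\eqref{eq:target} with $p_j\in\Omega$, $\norm{z_j}\leq k^2$ and $q\leq k/L$.

\emph{Step 2: deformation onto the reference path.} The following construction
is carried out for each $j$, and the index is suppressed. For $j=0$ there is
no $z$. Choose $t$ and $\tilde z$ for $p$ and $z$ by
Lemma~\ref{lem:path}(b). For $\lambda\in\C$ put
\[
p(\lambda)=(1-\lambda)\Log S(t)+\lambda p,\qquad
w(\lambda)=\pi\bigl((\partial_\lambda e^{p(\lambda)})e^{-p(\lambda)}\bigr).
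\]
Then $w$ is a polynomial in $\lambda$ with coefficients in $\Lie$. Solve
$\partial_\lambda H=wH$ with $H(0)=1$, and set
\[
g(\lambda)=H(\lambda)S(t),\qquad
z(\lambda)=\tilde z-\sum_{i\geq1}\lambda^i\,\pi_{2L-1+i}\tilde z .
\]
Thus $z(0)=\tilde z$ and $z(1)=z$. Also $\Log g(\lambda)=p(\lambda)$, because
$\pi g(\lambda)$ and $\pi e^{p(\lambda)}$ solve the same initial value
problem.

For $|\lambda|\leq1/\varepsilon$ one has $\norm{p(\lambda)}\leq2$ and
$\norm{w(\lambda)}\leq e^4\varepsilon$. The element $g(\lambda)$ is reached by
following $v$ up to time $t$ and then the segment from $0$ to $\lambda$.
Lemma~\ref{lem:path}(a) and the convexity of $\Omega$ show that $g(1)$ is
$\Omega$-admissible. Likewise, by \eqref{eq:Log}, $G\,g(\lambda)$ is
$\Omega'$-admissible whenever $|\lambda|\leq1/\varepsilon$ and $G$ is the Chen
series of a complex path of length at most one.

Restoring the indices, define the entire function
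\[
f(\lambda)=\bigl(P,\ g_0(\lambda)\,z_1(\lambda)^{g_1(\lambda)}\cdots
z_q(\lambda)^{g_q(\lambda)}\bigr)=\sum_{i\geq0}f_i\lambda^i .
\]
By \eqref{eq:adm}, $f(1)$ is obtained from $I$ by inserting $2q+1$ factors,
each within $C/k^2$ of $1$. For large $k$, therefore,
\begin{equation}\label{eq:close}
|f(1)-I|\leq\bigl((1+C/k^2)^{2q+1}-1\bigr)\langle P\rangle_\Omega
\leq\tfrac14\langle P\rangle_\Omega .
\end{equation}

\emph{Step 3: the high order coefficients.} Let $|\lambda|\leq1/\varepsilon$.
For a term of $\tilde z$, let $G_\zeta$ be the Chen series of $\zeta v$ over
$[t,\tau_\nu]$. This path has length at most one when $|\zeta|=1/\rho_1$.
Lemma~\ref{lem:factor}(a), the admissibility just established, and
\eqref{eq:adm} give
\[
\Bigl|\bigl((1-\pi)(x_{i_\nu}^{G_\zeta})\bigr)^{g(\lambda)}\Bigr|_{\Omega'}
\leq\frac{4e^2}{k^2}.
\]
The component of degree $n$ of $x_{i_\nu}^{G_\zeta}$ is proportional to
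$\zeta^{n-1}$. Apply Cauchy's estimate in $\zeta$ and sum over $\nu$. For
$i\geq1$ the result is
\[
\bigl|(\pi_{2L-1+i}\tilde z)^{g(\lambda)}\bigr|_{\Omega'}
\leq8e^2\Bigl(\frac{2\rho_1}{\rho}\Bigr)^{2L-2}\rho_1^i
\leq e^{O(L^2)}\rho_1^i .
\]
Since $z(\lambda)=z+\sum_{i\geq1}(1-\lambda^i)\pi_{2L-1+i}\tilde z$, it
follows that
\[
\bigl|z(\lambda)^{g(\lambda)}\bigr|_{\Omega'}
\leq2+e^{O(L^2)}\sum_{i\geq1}(\rho_1/\varepsilon)^i\leq3 .
\]
With \eqref{eq:adm} and \eqref{eq:doubling} this yields
$|f(\lambda)|\leq3^{q+1}\langle P\rangle_{\Omega'}
\leq e^{O(L)k}\langle P\rangle_\Omega$. Cauchy's estimate in $\lambda$ now
gives
\begin{equation}\label{eq:tail}
\sum_{i>k/L^3}|f_i|
\leq2\varepsilon^{k/L^3}e^{O(L)k}\langle P\rangle_\Omega
=2e^{-(L^2-O(L))k}\langle P\rangle_\Omega
\leq\tfrac14\langle P\rangle_\Omega .
\end{equation}

\emph{Step 4: the low order coefficients.} Write the factors in $f$ as
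\[
g_0(\lambda)=S(t_0)\,H_0(\lambda)^{S(t_0)},\qquad
z(\lambda)^{g(\lambda)}
=\bigl(H(\lambda)^{-1}z(\lambda)H(\lambda)\bigr)^{S(t)} .
\]
Conjugation by $S(t)$ turns a word of length $n$ into a product of $n$ of the
series $Y_i(t)$ from Lemma~\ref{lem:kernel}. In contrast,
\[
z(0)^{S(t)}=\sum_\nu a_\nu Y_{i_\nu}(\tau_\nu),\qquad
\sum_\nu|a_\nu|\leq Ck^2,
\]
has just one such factor in each term.

For $i\geq1$ the coefficients of $\lambda^i$ in $H^{\pm1}$ and in $z(\lambda)$
are polynomials of degree at most $2Li$. For $H^{\pm1}$ this follows by
induction from the differential equation, and for $z(\lambda)$ it holds by
definition. The norms of these coefficients have sum at most $C$ and $Ck^2$,
respectively. Multiplying out, $\sum_{i\leq k/L^3}f_i$ is a linear combination
of values on $[0,1]^{n+1}$ of kernels $V$ from Lemma~\ref{lem:kernel}, where
\[
n\leq q+2L\cdot\frac k{L^3}\leq\Bigl(\frac1L+\frac2{L^2}\Bigr)k .
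\]
The moduli of the coefficients in this combination add up to at most
$C^kk^{2q}\leq C^kk^k$. The second inequality of Lemma~\ref{lem:kernel} and
the bound $s\leq\exp(L^7d^L)$ give
\begin{equation}\label{eq:head}
\Bigl|\sum_{i\leq k/L^3}f_i\Bigr|\leq C^kk^{(\gamma-1)k}\norm P_\alpha .
\end{equation}

Adding \eqref{eq:close}, \eqref{eq:tail} and \eqref{eq:head} shows that
\[
|I|\leq\tfrac12\langle P\rangle_\Omega+C^kk^{(\gamma-1)k}\norm P_\alpha .
\]
The supremum of the left side is the finite number $\langle P\rangle_\Omega$.
Hence $\langle P\rangle_\Omega\leq2C^kk^{(\gamma-1)k}\norm P_\alpha$, and
\eqref{eq:coef} proves the stated inequality. The bound on
$\gamma^\ast(\alpha)$ follows from Theorem~\ref{thm:space}(a).
\end{proof}

\subsection{Consequences}

Theorems~\ref{thm:space}(c), \ref{thm:low} and \ref{thm:high} also settle the
case of infinitely differentiable inputs.

\begin{cor}
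If \eqref{eq:CF} converges uniformly near $t=0$ for each $u\in C^\infty$, then
$\gamma_c$ is finite. There is no common bound on $\gamma_c$ for all such
series.
\end{cor}

\begin{example}
Consider the identification of a generating polynomial from outputs on $[0,1]$
that are known to within $\delta$, using inputs from the unit ball of
$C^\alpha$. Let $\kappa_k$ be the maximum of $\norm P/\norm P_\alpha$ over
nonzero homogeneous $P$ of degree $k$. There are then two models of degree $k$
at distance $\delta\kappa_k$ whose outputs differ by at most $\delta$ in every
such experiment. Summing normalized extremal polynomials over $k$ and using
Theorem~\ref{thm:space}(a) gives
\[
\limsup_{k\to\infty}\frac{\log\kappa_k}{\log k!}=\gamma^\ast(\alpha).
\]
For a single input, $\kappa_k$ is $k!$ with continuous test signals, up to
factors $C^{\pm k}$. With rate limited signals and even $k$ it is
$(k!)^{3/2}$, up to such factors. The polynomials in Example~\ref{ex:first}
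attain this rate.
\end{example}

\section{Conclusions}

The generating series whose truncations converge near the initial time for
every input in $C^\alpha$ were shown to form a Silva space on which a joint
continuity theorem holds. For continuous inputs this is exactly the space of
locally convergent series. For $0\leq\alpha\leq1$ the largest Gevrey order in
it is $1+\alpha m/(m+1)$, whereas for large $\alpha$ the supremum of the
orders is asymptotic to $\alpha\log(m+1)/\log\log\alpha$. The same exponent
describes the worst case amplification of output errors when coefficients are
identified from such inputs. Its exact value at a fixed $\alpha>1$ remains
open.

\end{document}
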